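# Width-Independent Distributed Algorithms for Minimum Cost Coded Multicast with Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the joint choice of powers, network coding subgraphs and session rates in interference-limited wireless networks with concave utilities and link costs convex in flow and log-SINR. Xi and Yeh gave an asymptotic guarantee for a smoothed version of this problem. We give a synchronous node-based algorithm with a finite-time guarantee for the unsmoothed problem. After $O(H\Lambda^{10}/\epsilon)$ iterations it returns a feasible configuration that competes with every configuration whose mean route lengths are at most $H$ and whose powers are at least $\exp(-\Lambda)$ times the budgets. The loss is a fraction $\epsilon$ of the utility, a log-SINR margin $\epsilon$, and an additive $\delta$. The parameter $\Lambda$ need only be logarithmic in the network size, the number of receivers, the range of the data, $1/\epsilon$ and $1/\delta$. Each node solves a local convex program per iteration, and the bound involves no derivative of the link costs. The factor $1/\epsilon$ is necessary for deterministic algorithms with local communication. If costs decrease strictly with SINR and the comparison class contains an optimum, then with zero margin the iterates converge to an exact optimum, under a strict feasibility condition.**

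## I. Introduction

With network coding, a multicast rate is achievable whenever each receiver separately can be reached by a flow of that rate [1]. The receivers share transmissions, so a link carries the largest of their flows. Selecting a cheapest coding subgraph is therefore a convex program [2]. In a wireless network, interference couples this program to power control.

Xi and Yeh [3] formulate the joint power control, coding and congestion control problem and treat it by scaled gradient projection, in the manner of [4], [5]. Their main theorem asserts convergence to an optimum after the maximum over receivers has been replaced by an $L^n$ norm. It gives no rate, and its step sizes shrink with the number of nodes, links and receivers and with the curvature of the costs. Other convergent schemes for coded multicast appear in [6], [7]. The work in [8] proves that a dual subgradient method approaches a neighborhood of the optimal subgraph at rate $O(1/t)$. Geometric convergence is reported in [9] for a cross-layer model with routed traffic.

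A separate line of work seeks *width-independent* algorithms, whose iteration counts depend only polylogarithmically on the size and numerical range of the input. They exist for packing and covering linear programs [10] and for fractional facility location [11]. Diakonikolas and Kornowski [12] recently reached $\tilde O(1/\epsilon)$ parallel iterations for packing and covering. For unicast flows on paths of at most $H$ links, [13] needs $H\,\mathrm{poly}(\log|\mathcal E|,1/\epsilon)$ rounds. Distance-bounded network design programs can be solved locally if messages of unbounded size are allowed [14]. The almost-linear-time method of [17] treats directed multicommodity flow through centralized flow solvers. None of these results covers the joint problem of [3].

In this work, we solve that problem, with the exact maximum, in $\tilde O(H/\epsilon)$ iterations. Here $H$ bounds the mean route length of the configurations we compete with, and $\epsilon$ is both a relative utility loss and an SINR margin. Theorem 2 gives the precise statement, which also involves a power floor and an additive tolerance. Costs may be nonsmooth or take the value $+\infty$, so queueing delays and hard capacities are included. To our knowledge, this is the first width-independent bound for the joint problem. Unlike [3], we use synchronous updates from a prescribed starting point, and each node solves a local convex program. Feasibility is guaranteed for the output, and intermediate iterates may be infeasible.

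We build on Sherman's idea of weighting the regularizer of one variable by the current value of another [15], [16]. The work in [17] controls such a regularizer by restricting its domain. We nest these weights four levels deep and keep the iterates in a suitable domain by local feedback. The lagged correction in our update is a form of the reflected step of [18]. Approximately conserved flows with floors on the variables are also used in [19].

## II. Problem Formulation

The network is a directed graph $(\mathcal N,\mathcal E)$ without self-loops, and $i(e)$ denotes the transmitter of link $e$. Link powers $P_e>0$ satisfy $\sum_{e:i(e)=i}P_e\le\bar P_i$. The log-SINR of $e=(i,j)$ is

$$\sigma_e(\boldsymbol P)=\ln\frac{G_{ij}P_e}{N_j+\sum_{k\ne e}G_{i(k)j}P_k},$$

where $N_j>0$, all gains are nonnegative, and $G_{ij}>0$ on links. Control messages can cross a link in either direction.

Session $m$ has a source $s=s(m)$, receivers $\mathcal W(m)$, and a rate $r_m\in[0,R_m]$. An index $w$ denotes a receiver together with its session, that is, a sub-session. Its flow $f_{ew}\ge0$ is supported on a given nonempty set $\mathcal E_w$ of links, none entering $s$ or leaving $w$. By dropping useless links, we take $\mathcal E_w$ to be connected to $s$ when directions are ignored. Its nodes other than $s$ and $w$ are *relays*. Writing $\mathrm{in}_{iw}$ and $\mathrm{out}_{iw}$ for the flow into and out of $i$, conservation reads

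$$\mathrm{out}_{sw}=r_m,\qquad \mathrm{in}_{iw}=\mathrm{out}_{iw}\ \text{ at every relay } i. \tag{1}$$

The load on link $e$ is $F_e=\sum_m\|(f_{ew})_{w\in\mathcal W(m)}\|$. The maximum norm gives the exact coding problem, and the $L^n$ norm gives the problem solved in [3]. Everything below holds for either, uniformly in $n$.

We assume the following.

**(A1)** Each utility $U_m$ is concave and nondecreasing, with $U_m(0)=0$ and $U_m'(0)<\infty$.

**(A2)** Each link cost $\Phi_e(\sigma,F)\in[0,\infty]$ is lower semicontinuous, jointly convex, nonincreasing in $\sigma$, and nondecreasing in $F$.

In [3] the cost is $D_e(C(\exp\sigma),F)$, and the hypothesis $xC''(x)+C'(x)\le0$ makes $C(\exp\sigma)$ concave. This yields (A2). Nonnegativity is only a normalization, since the values of $\sigma$ that we use are bounded above.

A *configuration* $\zeta=(r,f,\boldsymbol P)$ satisfies (1) and the rate and power limits. For a margin $\theta\ge0$, let

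$$\mathcal U(\zeta)=\sum_mU_m(r_m),\qquad \mathcal D_\theta(\zeta)=\sum_e\Phi_e(\sigma_e(\boldsymbol P)-\theta,F_e).$$

The problem is to maximize $J=\mathcal U-\mathcal D_0$. Its value is denoted by $J^*$.

Fix $\epsilon\in(0,1]$, $\delta>0$, $H\ge1$ and $D^0\ge0$. Put $\Upsilon=2\sum_mU_m'(0)R_m$ and $\gamma=\max_{i,j}G_{ij}\bar P_i/N_j$. Choose any

$$\Lambda\ge4\ln Q,\qquad Q=\frac{100}{\epsilon}\Big(|\mathcal E|+\max_m|\mathcal W(m)|\Big)(1+\gamma)\Big(1+\frac{\Upsilon+D^0}{\delta}\Big). \tag{2}$$

Let $\tau=\exp(-\Lambda/2)$, so that $\tau\Upsilon\le\delta/100$. The only network-wide constants the nodes need are $\epsilon,\delta,H,\Lambda$.

Call a configuration *regular* if $P_e\ge\exp(-\Lambda)\bar P_{i(e)}$ for every link and $\sum_ef_{ew}\le Hr_m$ for every sub-session. Once its flow cycles are deleted, any configuration is regular for $H=|\mathcal N|-1$ and large enough $\Lambda$. In place of the finite-cost initial condition of [3], we assume:

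**(A3)** Some regular configuration has $\mathcal D_\epsilon\le D^0$.

The algorithm need not know this configuration. By monotonicity, we may take its rates and flows to be zero.

We first cut each utility into pieces of nearly constant slope.

*Lemma 1:* Each session can be replaced by at most $\lceil\Lambda\rceil+1$ sessions, called layers, with the same terminals and link sets. Each layer $m$ has a number $u_m>0$ such that its utility has slope at most $u_m/2$, and $\sum_mu_mR_m\le\Upsilon$. Merging the layers of a configuration does not decrease $J$. Conversely, every configuration splits into layers, preserving $\mathcal U$ and regularity and not increasing any $\mathcal D_\theta$, so that

$$\sum_mu_mr_m\le4\,\mathcal U+\tau\Upsilon. \tag{3}$$

*Proof:* Drop sessions with $U'(0)=0$. Cut $[0,R]$ into consecutive intervals $[b_j,b_{j+1}]$, $0\le j\le\lceil\Lambda\rceil$, on which the slope is at most $2^{-j}U'(0)$ and, except on the last, at least half of that. Each nondegenerate interval gives a layer with demand $b_{j+1}-b_j$, utility $U(b_j+r)-U(b_j)$, and $u=2^{1-j}U'(0)$.

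Merging does not lower utility, by concavity, and does not raise loads, by the triangle inequality. To split, fill the layers in order and divide the flows proportionally. Every layer but the last has $ur$ at most four times its utility. The last layers contribute at most $2^{-\Lambda}\Upsilon\le\tau\Upsilon$. ∎

From now on, "session" means layer, and $\Upsilon$ and $\Lambda$ keep their values.

## III. Node-Based Variables and Optimality Conditions

As in [20], we use logarithmic powers. Write $P_e=\bar P_{i(e)}\exp(\Lambda(x_e-1))$ with $x_e\in[0,1]$. For $e=(i,j)$, define

$$I_e(x)=\frac1\Lambda\ln\sum_kg_{ek}\exp(\Lambda x_k),\qquad g_{ek}=\frac{2G_{i(k)j}\bar P_{i(k)}}{N_j\exp\Lambda}.$$

The sum runs over links $k\ne e$ with $g_{ek}>0$ and over a noise index $k=0$, with $g_{e0}=2$ and $x_0=0$. By (2), $0<I_e\le1/4$ on the unit cube. We have $\sigma_e=\tilde\sigma_e(x_e,I_e(x))$, where

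$$\tilde\sigma_e(x_e,y_e)=\ln(2G_{ij}\bar P_i/N_j)+\Lambda(x_e-1-y_e).$$

The variable $y_e\in[0,1]$ is the interference level for which the transmitter plans.

For $\nu_e=(\nu_{ek})_k\ge0$ with sum $\mu$, let $h_e(\nu_e)=\Lambda^{-1}\sum_k\nu_{ek}\ln(\nu_{ek}/(g_{ek}\mu))$, extended by continuity. This function is convex. The Gibbs variational formula states that

$$\sum_k\nu_{ek}x_k-h_e(\nu_e)\le\mu I_e(x),\quad\text{with equality at }\ \nu_{ek}=\mu g_{ek}\exp(\Lambda(x_k-I_e(x))). \tag{4}$$

The primal variables are $z_P=(r,f,x,y)$, with $f_{ew}\in[0,R_m]$ and with (1) relaxed. The dual variables $z_D=(\lambda,q,\nu)$ consist of receiver prices $\lambda_w\in[0,u_m]$, relay prices $q_{iw}\in[0,u_m]$, and interference prices $\nu\ge0$. For $\theta\in\{0,\epsilon\}$, let

$$\Theta_P(z_P)=\sum_m\Big[\frac\theta8u_mr_m-U_m(r_m)\Big]+\sum_e\Phi_e(\tilde\sigma_e(x_e,y_e)-\theta,F_e),$$

and let $\Theta_D(z_D)=\sum_eh_e(\nu_e)$. Both are set to $+\infty$ outside the stated ranges and power budgets. The Lagrangian is

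$$L=\Theta_P-\Theta_D+\sum_w\Big[\lambda_w(r_m-\mathrm{out}_{sw})+\sum_iq_{iw}(\mathrm{in}_{iw}-\mathrm{out}_{iw})\Big]+\sum_{e,k}\nu_{ek}(x_k-y_e).$$

A regular configuration $\zeta$ defines a primal point $z_P(\zeta)$ by deleting flow cycles and setting $y_e=I_e(x)$. By (1) and (4),

$$L(z_P(\zeta),z_D)\le\frac\theta8\sum_mu_mr_m-\mathcal U(\zeta)+\mathcal D_\theta(\zeta)\quad\text{for all }z_D. \tag{5}$$

Let $\mathcal Q$ be the set of $(\lambda,q)\ge0$ with $\sum_{w\in\mathcal W(m)}\lambda_w\le u_m$ and $q_{iw}\le\lambda_w$. Call $z=(z_P,z_D)$ *balanced* if $\Theta(z)=\Theta_P+\Theta_D$ is finite, $(\lambda,q)\in\mathcal Q$, and $\sum_ef_{ew}\le Hr_m$ for all $w$. Define

$$\mathrm{val}_w=\mathrm{out}_{sw}-\sum_{\text{relays }i}(\mathrm{in}_{iw}-\mathrm{out}_{iw})^+,\qquad \mathrm{def}_m=\Big(r_m-\min_{w\in\mathcal W(m)}\mathrm{val}_w\Big)^+.$$

Maximizing first over $q$ and then over $\lambda$ gives

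$$\Xi(z_P):=\max_{(\lambda,q)\in\mathcal Q}L(z_P,\lambda,q,0)=\Theta_P(z_P)+\sum_mu_m\,\mathrm{def}_m. \tag{6}$$

*Theorem 1:* Assume (A1)–(A3).

(a) Let $\Theta_P(z_P)<\infty$ and $I_e(x)\le y_e+\theta/\Lambda$ for all $e$. For any integer $K\ge1$, using $2K$ rounds of neighbor messages and a rescaling by the sources, the nodes obtain a configuration with the same powers, flows at most $f$, and

$$J\ge-\Xi(z_P)+\sum_mu_m\Big[\frac\theta8r_m+\frac12\mathrm{def}_m-\frac1{2K}\max_{w\in\mathcal W(m)}\sum_ef_{ew}\Big]. \tag{7}$$

(b) Let $\theta=0$, and assume also

**(A4)** each $\Phi_e$ is strictly decreasing in $\sigma$ where it is finite, and $J$ has a regular maximizer.

Then $L$ has a balanced saddle point with $\nu>0$. At every saddle point, the rates and powers, together with suitable flows $f'\le f$, form an optimal configuration.

*Proof:* (a) Fix $w$ and suppress it. For $e=(i,j)$, use the routing fraction $\phi_e=f_e/\max(\mathrm{in}_i,\mathrm{out}_i)$, with $0/0=0$. Release mass $\mathrm{out}_s$ at $s$. In each round, every node other than the receiver forwards its mass in these fractions and discards the rest.

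By induction on the rounds, the cumulative arrivals at each $i\neq s$ are at most $\mathrm{in}_i$, and the cumulative traffic on $e$ is at most $f_e$. Thus relay $i$ discards at most $(\mathrm{in}_i-\mathrm{out}_i)^+$, and at most $\sum_ef_e/K$ of the mass makes $K$ moves. At least $\mathrm{val}-\sum_ef_e/K$ therefore reaches the receiver within $K$ moves.

Keep only the successful walks. If $a_i^t$ is the mass at $i$ after $t$ moves, and $b_j^t$ is the fraction of mass at $j$ that reaches the receiver within $t$ moves, their flow is

$$f'_e=\sum_{t<K}a_i^t\,\phi_e\,b_j^{K-1-t}\le f_e.$$

It is conserved at relays and is computed in $K$ forward and $K$ backward rounds.

Let $r'_m$ be the minimum of $r_m$ and the values of these flows, and scale each flow to value $r'_m$. Then $r_m-r'_m\le\mathrm{def}_m+\max_w\sum_ef_{ew}/K$. Utility falls by at most $u_m(r_m-r'_m)/2$. Since $\sigma_e\ge\tilde\sigma_e(x_e,y_e)-\theta$, the link costs are at most those in $\Theta_P$. This proves (7).

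(b) Let $z_P^*$ come from a regular maximizer. Consider minimizing $\Xi$ subject to $I_e(x)\le y_e$ for all $e$. By (5), and (7) with $K\to\infty$, the minimum is $-J^*$ and is attained at $z_P^*$. The configuration in (A3), with $y_e=I_e(x)+\epsilon/\Lambda$, has finite objective and satisfies these constraints strictly. Lagrange multipliers $\mu_e^*\ge0$ therefore exist [21, Thm. 28.2].

The function $L(z_P,\lambda,q,0)+\sum_e\mu_e^*(I_e(x)-y_e)$ is convex and lower semicontinuous on $\operatorname{dom}\Theta_P$, and affine on the compact convex set $\mathcal Q$. By the minimax theorem [22], there is $(\lambda^*,q^*)\in\mathcal Q$ for which its infimum over $z_P$ is $-J^*$. This value is attained at $z_P^*$. Each $\mu_e^*$ is positive, since otherwise lowering $y_e^*>0$ would lower the value.

Replacing the smooth functions $I_e$ by their tangents at $x^*$ keeps $z_P^*$ a minimizer. The resulting function is $L(\cdot,\lambda^*,q^*,\nu^*)$, where $\nu^*>0$ is the equality case of (4) for $\mu^*,x^*$. Together with (5), this gives the required saddle point.

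At any saddle point, $\sup_{z_D}L=-J^*$. Hence $I_e(x)\le y_e$ by (4), and $\Xi\le-J^*$. Letting $K\to\infty$ in (7) shows that every $\mathrm{def}_m$ vanishes. A limit point of the flows constructed in (a) then has values $r_m$ and gives $J\ge J^*$. ∎

## IV. Node-Based Distributed Algorithms

### A. Weights, Brakes, and the Common Update

Each scalar variable $z_a$ has a level, an offset, a base weight, and a set of parents.

| Variable | Level | Offset | Base weight | Parents |
|---|---|---|---|---|
| $r_m$ | 0 | $\tau R_m$ | $u_m$ | none |
| $\lambda_w$ | 1 | $u_m/\lvert\mathcal W(m)\rvert$ | 0 | $r_m$ |
| $f_{ew}$ | 2 | $\tau R_m/\lvert\mathcal E_w\rvert$ | 0 | $\lambda_w$ |
| $q_{iw}$ | 3 | $u_m/\lvert\mathcal W(m)\rvert$ | 0 | $f_{ew}$ for $e$ incident with $i$ |
| $\nu_{ek}$ | 2 | 0 | 1 | none |
| $x_k$, $k\in\mathcal E$ | 3 | 1 | $\tau\delta$ | $\nu_{ek}$ for all $e$ |
| $y_e$ | 3 | 1 | 0 | $\nu_{ek}$ for all $k$ |

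The first four rows are the *session variables*. The variables $r_m$ and $\nu_{ek}$ are the *roots*. Write $a\to b$ if $a$ is a parent of $b$, and let $\hat z_a$ be $z_a$ plus its offset. The *weight* $W_b(z)$ is the base weight of $b$ plus $\sum_{a:a\to b}\hat z_a$.

Let $\psi_a=\nu\ln\nu-\nu$ for interference prices. For all other variables, let $\psi_a(z_a)=\hat z_a\ln(\hat z_a/\hat z_a^{\max})-\hat z_a$, where $\hat z_a^{\max}$ is the top of the range of $\hat z_a$. In both cases $\psi_a''=1/\hat z_a$. In the second case, (2) gives $-\Lambda\le\psi_a'\le0$.

Let $c$ be a sufficiently large absolute constant, and put $\Gamma=c\Lambda$. For level $l$, set

$$\alpha_l=c^{-1}\Gamma^{l-3},\qquad (A_0,A_1,A_2,A_3)=(c^5H\Gamma^9,\ c^4H\Gamma^5,\ c^3\Gamma^2,\ c^2).$$

We write $A_a=A_l$ if $a$ has level $l$. With $(\kappa_0,\kappa_1,\kappa_2)=(1,H,1)$, the following hold whenever the indices are defined:

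$$\Lambda\alpha_{l-1}=\frac{\alpha_l}{c},\qquad 1\le\frac{\alpha_lA_l}{c},\qquad \kappa_l\Lambda A_{l+1}=\frac{\alpha_lA_l}{c},\qquad \kappa_l\Lambda^2A_{l+1}\le\frac{A_l}{c}. \tag{8}$$

The variables $\lambda,f,q$ are partitioned into *groups* $S$. Each has a mass $X_S=\sum_{a\in S}\hat z_a$ and an allowance $Y_S$:

- the prices $\lambda_w$ of one session, with $Y_S=2u_m$;
- the flows $f_{ew}$ of one sub-session, with $Y_S=H\hat r_m$;
- a single price $q_{iw}$, with $Y_S=\hat\lambda_w$.

The members of a group share a level $l$ and a weight $W_S$, and their offsets sum to at most $Y_S$. Balanced points satisfy $X_S\le Y_S$. Let $\Omega$ be the convex set on which all variables lie in their ranges and $X_S\le8Y_S$ for all $S$. On $\Omega$, every variable $a$ of level $l\le2$ satisfies

$$\sum_{b:a\to b}\hat z_b\le16\kappa_lW_a. \tag{9}$$

A superscript $t$ denotes evaluation at the iterate $z^t$. Group $S$ is *braked* in iteration $t$ if $X_S^{t-1}>4Y_S^{t-1}$. The braking force is

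$$\beta^t=\sum_{S\text{ braked}}\omega_S^t\,\nabla(X_S-Y_S),\qquad \omega_S^t=\alpha_lA_lW_S^{t-1}.$$

Let $Bz$ be the gradient of the bilinear part of $L$, with the sign reversed on dual coordinates. The matrix $B$ is skew-symmetric. Its entries are $0$ or $\pm1$, and they vanish except on parent–child pairs. With $\Delta^t=z^t-z^{t-1}$, define

$$\xi_a^t=\sum_{b:a\to b}\Big(A_b[\psi_b(z_b^t)-\psi_b(z_b^{t-1})]+B_{ab}\Delta_b^t\Big),$$

$$p_a^t=\sum_{b:b\to a}B_{ab}z_b^t+\sum_{b:a\to b}B_{ab}z_b^{t-1}+\xi_a^{t-1}+\beta_a^t.$$

No interference price is a child, so

$$|\xi_a^t|\le2\Lambda\sum_{b:a\to b}A_b|\Delta_b^t|. \tag{10}$$

Initially $\nu_{ek}^0=\tau\delta g_{ek}$, all other variables are zero, and $z^{-1}=z^0$. Then $z^0\in\Omega$, $\xi^0=0$, and $\|\nu^0\|_1\le4|\mathcal E|\tau\delta\le\delta$.

An iteration runs the three algorithms below in order, so that parents are updated before children. The function $\Theta$ is separable over their blocks of variables. Each block minimizes its own part of $\Theta$ plus

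$$\sum_{a\in\text{block}}\Big[A_aW_a^t\psi_a(z_a)+\big(p_a^t-A_aW_a^{t-1}\psi_a'(z_a^{t-1})\big)z_a\Big]. \tag{11}$$

We assume exact real arithmetic and exact local minimization.

### B. Source Node Congestion Control Algorithm (CC)

For each $w$, the source collects three sums from the previous iterate along a spanning tree of $\mathcal E_w$. They are $\sum_e\hat f_{ew}$, $\sum_e\psi(f_{ew})$, and the total weight of the braked relay prices. It updates $r_m$, and then each $\lambda_w$, by the scalar minimization (11). It returns $\lambda_w^t$ along the tree, with one bit saying whether the flows of $w$ are braked.

### C. Interference Pricing Algorithm (IP)

There may be quadratically many prices $\nu_{ek}$, but they keep a product form. Their force is $p^t_{ek}=\tilde y_e^t-\tilde x_k^t$, where $\tilde x_0^t=0$ and

$$\tilde x_k^t=2x_k^{t-1}-x_k^{t-2}-A_3[\psi(x_k^{t-1})-\psi(x_k^{t-2})],$$

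$$\tilde y_e^t=2y_e^{t-1}-y_e^{t-2}+A_3[\psi(y_e^{t-1})-\psi(y_e^{t-2})].$$

Starting from $v^0=0$ and $\pi_e^0=\tau\delta$, the links compute

$$v_k^t=\frac{A_2\Lambda v_k^{t-1}+\tilde x_k^t}{A_2\Lambda+1},\qquad \pi_e^t=\pi_e^{t-1}\exp\frac{I_e(v^t)-\tilde y_e^t}{A_2}.$$

*Lemma 2:* The update (11) gives $\nu_{ek}^t=\pi_e^tg_{ek}\exp(\Lambda v_k^t)$, and $\nu_{ek}^t\le2\nu_{ek}^{t-1}$.

*Proof:* Use induction on $t$. At the stated point, $\partial h_e/\partial\nu_{ek}=v_k^t-I_e(v^t)$, while the recursions give

$$A_2\ln(\nu_{ek}^t/\nu_{ek}^{t-1})=I_e(v^t)-\tilde y_e^t+\tilde x_k^t-v_k^t.$$

These two expressions and $p_{ek}^t$ sum to zero, which is the optimality condition. The numbers $\tilde x,\tilde y,v$ are at most $2A_3$ in absolute value, and $|I_e(v)|\le1+2A_3$. The logarithm is thus at most $9A_3/A_2\le\ln2$. ∎

*Message exchange:* The protocol of [3] adapts to this form. Let $\tilde P_k=\bar P_{i(k)}\exp(\Lambda(v_k^t-1))$. Each node announces the sum of $\tilde P_k$ over its outgoing links. From the gain-weighted sum of these announcements, the receiver of $e$ removes the contribution of $e$ and obtains $I_e(v^t)$.

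Each node $j$ then announces $\sum_{e\text{ into }j}\pi_e^t/N_j$. The transmitter of $k$ forms the gain-weighted sum, removes the contribution of $k$, and multiplies by $2\tilde P_k$ to obtain $\sum_e\nu_{ek}^t$. Finally, $\sum_k\nu_{ek}^t=\pi_e^t\exp(\Lambda I_e(v^t))$. These two marginals are all that $x$ and $y$ require.

### D. Coding Subgraph and Power Algorithm (CP)

Node $i$ updates the variables $f_{ew},x_e,y_e$ of its outgoing links as one block. Its part of $\Theta$ consists of its own link costs, variable ranges and power budget. By (A2), (A3) and compactness, a minimizer with finite value exists. The node reports its new flows to its neighbors. Each relay then updates its prices $q_{iw}$ by (11) and reports them.

In one iteration, each link carries $O(\Lambda)$ numbers for each original sub-session allowed to use it, and $O(1)$ further numbers. Each node makes two announcements. The sums in CC take time proportional to the tree depth, much like the marginal-cost sweep of [3].

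### E. Convergence of the Algorithms

*Theorem 2:* Assume (A1)–(A3), with $\Lambda$ as in (2).

(a) Run CC, IP and CP with $\theta=\epsilon$ for

$$T=\lceil40\Lambda A_0/\epsilon\rceil=O(H\Lambda^{10}/\epsilon)$$

iterations. Apply the procedure of Theorem 1(a), with $K=\lceil32H/\epsilon\rceil$, to the average of $z_P^1,\dots,z_P^T$. The result is a configuration $\zeta^{\rm out}$ such that

$$J(\zeta^{\rm out})\ge(1-\epsilon)\,\mathcal U(\zeta)-\mathcal D_\epsilon(\zeta)-\delta\quad\text{for every regular }\zeta. \tag{12}$$

(b) If (A4) also holds and $\theta=0$, then $z^t$ converges. The limiting rates and powers, with sub-session flows contained in the limiting $f$, form an optimal configuration.

To interpret (12), suppose that a regular optimum $\zeta^*$ has finite cost under some margin $\theta_0\ge\epsilon$. Convexity in the margin gives

$$J^*-J(\zeta^{\rm out})\le\epsilon\Big[\mathcal U(\zeta^*)+\frac{\mathcal D_{\theta_0}(\zeta^*)-\mathcal D_0(\zeta^*)}{\theta_0}\Big]+\delta.$$

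In a wireline network the fraction vanishes.

The proof takes three lemmas. In them, $O(\cdot)$ hides absolute constants that do not depend on $c$. The first shows that the brakes keep the iterates in $\Omega$, although steep costs may make a flow drop abruptly.

*Lemma 3:* For all $t\ge1$ we have $z^t\in\Omega$. A session variable of level $l$ satisfies $\hat z_a^t\le\exp(\alpha_l)\hat z_a^{t-1}$. If $l\le1$, it also satisfies $\hat z_a^t\ge\exp(-3\alpha_l)\hat z_a^{t-1}$. Consequently,

$$\hat z_a^t\le2\hat z_a^{t-1}\ \text{ for all }a,\qquad \tfrac12\le W_a^t/W_a^{t-1}\le2\ \text{ at levels }0,1,2. \tag{13}$$

*Proof:* The bounds (13) follow from the two ratio bounds, Lemma 2, and $\hat x,\hat y\in[1,2]$. For the other claims, use induction on $t$ and, within an iteration, on $l$. For a session variable $a$, write $\chi^t=\psi_a'(z_a^t)$, so that $\chi^t-\chi^{t-1}=\ln(\hat z_a^t/\hat z_a^{t-1})$. Put

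$$\chi^\circ=\frac{W_a^{t-1}}{W_a^t}\chi^{t-1}-\frac{p_a^t}{A_lW_a^t}.$$

For a price, $\chi^t$ equals $\chi^\circ$ clipped to the range of $\psi_a'$. For a rate, it is within $1/A_0$ of the clipped value, because the rate's part of $\Theta$ is $u_m$-Lipschitz. For a flow, it is at most the clipped value. Otherwise, lowering that flow would strictly reduce (11) without increasing any link cost.

For $l\ge1$, induction gives $W_a^t\le\exp(\alpha_{l-1})W_a^{t-1}$. Since $-\Lambda\le\chi^{t-1}\le0$,

$$(W_a^{t-1}/W_a^t-1)\chi^{t-1}\le\Lambda\alpha_{l-1}=\alpha_l/c.$$

The left side is zero for $l=0$ and is at least $-4\alpha_1/c$ for $l=1$.

We next bound the terms of $p_a^t$ in absolute value, apart from the brake on the group of $a$ itself.

- The parent sum is at most $W_a^t$.
- For $l\le2$, the child sum and $\xi_a^{t-1}$ are $O(\kappa_l\Lambda A_{l+1})W_a^t$. This follows from (9), (10) and the weight bounds already established.
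- Braked flow groups contribute at most $HA_2\sum_w\hat\lambda_w^{t-1}\le16A_1u_m$ to the force on $r_m$.
- Braked relay prices contribute at most $2A_3\sum_e\hat f_{ew}^{t-1}\le16HA_3\hat r_m^{t-1}$ to the force on $\lambda_w$.

By (8), the total is $O(\alpha_l/c)A_lW_a^t$. The group's own brake subtracts $\alpha_lW_a^{t-1}/W_a^t$ from $\chi^\circ$. This amount is at least $\alpha_l/2$, and for $l=1$ it is at most $2\alpha_1$. For large $c$, both ratio bounds follow. Moreover, $\chi^\circ\le\chi^{t-1}-\alpha_l/4$ for every member of a braked group.

Now consider a group $S$ of level $l$. Its allowance is constant or proportional to a variable of level $l-2$, so $Y_S^t\ge\exp(-\alpha_l/8)Y_S^{t-1}$. If $S$ is not braked, then $X_S^t\le4\exp(\alpha_l)Y_S^{t-1}\le8Y_S^t$.

If $S$ is braked, put $\vartheta=\exp(-\alpha_l/4)$. A member with offset $o_a$ satisfies

$$\hat z_a^t\le\max(o_a,\vartheta\hat z_a^{t-1})\le\vartheta\hat z_a^{t-1}+(1-\vartheta)o_a.$$

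The offsets sum to less than $X_S^{t-1}/4$, and $1-\vartheta\ge\alpha_l/6$. Hence $X_S^t\le(1-\alpha_l/8)X_S^{t-1}$, and $X_S/Y_S$ does not increase. ∎

Define

$$\rho(z)=\sum_aA_aW_a(z)\psi_a(z_a),\qquad V(z',z)=\rho(z')-\rho(z)-\langle\nabla\rho(z),z'-z\rangle,$$

$$d(z',z)=\sum_aA_a\big(W_a(z')+W_a(z)\big)\frac{(z'_a-z_a)^2}{\hat z'_a+\hat z_a},\qquad d^t=d(z^t,z^{t-1}).$$

*Lemma 4:* If $z,z'\in\Omega$ and $z$ has $\nu>0$, then $V(z',z)\ge d(z',z)/12$.

*Proof:* At a point of $\Omega$ with $\nu>0$, the second derivative of $\rho$ in a direction $\eta$ is

$$E+2\sum_{a\to b}A_b\psi_b'\eta_a\eta_b,\qquad E=\sum_aA_aW_a\eta_a^2/\hat z_a.$$

We have

$$2\Lambda|\eta_a\eta_b|\le\frac{\hat z_a\eta_b^2}{4\hat z_b}+\frac{4\Lambda^2\hat z_b\eta_a^2}{\hat z_a}.$$

By (8) and (9), the cross terms total at most $E/4+O(E/c)\le E/2$ in absolute value.

Apply Taylor's formula along $z+s(z'-z)$, $0\le s\le1$. On this segment the denominators are at most $\hat z_a+\hat z'_a$, and the weights are affine. The claim follows from $\int_0^1(1-s)[(1-s)W+sW']\,ds\ge(W+W')/6$. ∎

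For a comparison point $z^*$, define the convex function

$$\mathrm{gap}(z)=L(z_P,z_D^*)-L(z_P^*,z_D)=\Theta(z)-\Theta(z^*)+\langle Bz,z-z^*\rangle.$$

Also let $\Pi^t=\sum_{S\text{ braked}}\omega_S^t(X_S^t-Y_S^t)^+$.

*Lemma 5:* For every balanced $z^*$ and every $T\ge1$,

$$\sum_{t=1}^T\Big[\mathrm{gap}(z^t)+\frac{d^t}{24}+\Pi^t\Big]+\frac{V(z^*,z^T)}2\le5\Lambda A_0\sum_mu_m\hat r_m^*+2A_2\delta+A_2\sum_{e,k}\nu_{ek}^*\ln\frac{\nu_{ek}^*}{\nu_{ek}^0}. \tag{14}$$

*Proof:* We have $\partial_a\rho=A_aW_a\psi_a'+\sum_{b:a\to b}A_b\psi_b$. The optimality conditions of the blocks therefore combine into

$$0\in\nabla\rho(z^t)-\nabla\rho(z^{t-1})+Bz^t-\xi^t+\xi^{t-1}+\beta^t+\partial\Theta(z^t). \tag{15}$$

Put $\mathcal V^t=V(z^*,z^t)-\langle\xi^t,z^t-z^*\rangle$. Pair (15) with $z^*-z^t$. The subgradient inequality, the three-point identity for $V$, and Lemma 4 give

$$\mathrm{gap}(z^t)\le\mathcal V^{t-1}-\mathcal V^t-\frac{d^t}{12}-\langle\xi^{t-1},\Delta^t\rangle+\langle\beta^t,z^*-z^t\rangle. \tag{16}$$

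*The lag term.* Let $m_b=\hat z_b^{t-1}+\hat z_b^{t-2}$. By (10),

$$|\langle\xi^{t-1},\Delta^t\rangle|\le\sum_{a\to b}A_b\left[\frac{\hat z_a^{t-1}(\Delta_b^{t-1})^2}{48\,m_b}+\frac{48\Lambda^2m_b(\Delta_a^t)^2}{\hat z_a^{t-1}}\right].$$

By (9) and (13), $\sum_{b:a\to b}m_b\le48\kappa_lW_a^{t-1}$ and $\hat z_a^t+\hat z_a^{t-1}\le3\hat z_a^{t-1}$. With (8), this yields

$$|\langle\xi^{t-1},\Delta^t\rangle|\le d^{t-1}/48+O(d^t/c). \tag{17}$$

*The brakes.* Since $z^*$ is balanced,

$$\langle\beta^t,z^*-z^t\rangle\le-\Pi^t+\sum_{S\text{ braked}}\omega_S^t(Y_S^t-X_S^t)^+.$$

If a summand is positive, then $X_S^t<Y_S^t\le2Y_S^{t-1}<X_S^{t-1}/2$. The Cauchy–Schwarz inequality then gives

$$\sum_{a\in S}\frac{(\Delta_a^t)^2}{\hat z_a^t+\hat z_a^{t-1}}\ge\frac{(X_S^{t-1}-X_S^t)^2}{X_S^{t-1}+X_S^t}\ge\frac{X_S^{t-1}}6\ge\frac{Y_S^t}3.$$

The groups are disjoint and $\alpha_l\le1/c$, so the sum over braked groups is at most $3d^t/c$.

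Summing (16), with $d^0=0$ and $c$ large, bounds the sum over $t$ in (14) by $V(z^*,z^0)-\mathcal V^T$. It remains to estimate these two terms.

*The final term.* By (9), (10) and (13), $|\xi_a^T|=O(\kappa_l\Lambda A_{l+1})W_a^T$ for $l\le2$, and $\xi_a^T=0$ for $l=3$. By the group bounds, levels 0, 1 and 2 of session $m$ contribute to $\langle\xi^T,z^T-z^*\rangle$ at most $u_m(\hat r_m^T+\hat r_m^*)$ times $O(\Lambda A_1)$, $O(H\Lambda A_2)$ and $O(H\Lambda A_3)$, respectively. Each factor is $O(A_0/c)$. An interference price contributes $O(A_2/c)(\nu_{ek}^T+\nu_{ek}^*)$. Thus

$$\langle\xi^T,z^T-z^*\rangle\le\frac1{12}\sum_{\text{roots }a}A_aW_a(\hat z_a^T+\hat z_a^*).$$

Root weights are constant. Lemma 4 and the inequality $(a-b)^2\ge(a-3b)(a+b)$ give

$$\frac12V(z^*,z^T)\ge\frac1{12}\sum_{\text{roots }a}A_aW_a(\hat z_a^T-3\hat z_a^*).$$

Subtracting,

$$\frac12V(z^*,z^T)-\mathcal V^T\le\frac13\Big(A_0\sum_mu_m\hat r_m^*+A_2\|\nu^*\|_1\Big). \tag{18}$$

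*The initial term.* The summands of $\rho$ indexed by interference prices contribute $A_2\sum(\nu^*\ln(\nu^*/\nu^0)-\nu^*+\nu^0)$ to $V(z^*,z^0)$. For any other variable, $\psi_a$ is nonincreasing, so its summand contributes

$$A_a\big[W_a(z^*)(\psi_a(z_a^*)-\psi_a(0))-W_a^0\psi_a'(0)z_a^*\big]\le\Lambda A_aW_a^0z_a^*.$$

Since $z^*$ is balanced, the four levels of session $m$ contribute at most

$$\Lambda u_m\hat r_m^*(A_0+A_1+HA_2+2A_3)\le4\Lambda A_0u_m\hat r_m^*.$$

The variables $x,y$ contribute at most $\Lambda A_3(2\|\nu^0\|_1+|\mathcal E|\tau\delta)\le A_2\delta$. Adding these bounds to (18) proves (14). ∎

*Proof of Theorem 2(a):* Let $\bar z$ be the average iterate. We have $5\Lambda A_0/T\le\epsilon/8$ and $A_2/T\le\epsilon/(40\Lambda^2)$. By convexity and (14), every balanced $z^*$ satisfies

$$L(\bar z_P,z_D^*)-L(z_P^*,\bar z_D)\le\frac\epsilon8\sum_mu_mr_m^*+\frac\delta4+\frac{\epsilon}{40\Lambda^2}\sum_{e,k}\nu_{ek}^*\ln^+\frac{\nu_{ek}^*}{\nu_{ek}^0}. \tag{19}$$

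We apply this twice. Both times, $(\lambda^*,q^*)$ attains the maximum in (6) at $\bar z_P$.

First, take $z_P^*$ from the zero-flow configuration in (A3). Fix a link $e$. Let $\nu_e^*$ be the equality case of (4) at $\bar x$ with mass $M=\delta\exp\Lambda$, and set all other interference prices to zero. Then $\nu_{ek}^*/\nu_{ek}^0\le\exp(5\Lambda/2)$. Since $\Xi\ge-\Upsilon$, inequalities (5), (19) and (2) give

$$I_e(\bar x)-\bar y_e\le\frac{\Upsilon+D^0+\delta}{M}+\frac{\epsilon}{16\Lambda}\le\frac{\epsilon}{100}\exp(-3\Lambda/4)+\frac{\epsilon}{16\Lambda}\le\frac\epsilon\Lambda.$$

So Theorem 1(a) applies to $\bar z_P$. Because $\bar z\in\Omega$, we have $\sum_e\bar f_{ew}\le8H(\bar r_m+\tau R_m)$. With our choice of $K$, (7) yields

$$J(\zeta^{\rm out})\ge-\Xi(\bar z_P)-\tau\Upsilon.$$

Second, take any regular $\zeta$, split as in Lemma 1, and let $z_P^*=z_P(\zeta)$ and $\nu^*=0$. By (5), (19) and (3),

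$$\Xi(\bar z_P)\le\frac\epsilon4\sum_mu_mr_m-\mathcal U(\zeta)+\mathcal D_\epsilon(\zeta)+\frac\delta4\le-(1-\epsilon)\,\mathcal U(\zeta)+\mathcal D_\epsilon(\zeta)+\frac\delta4+\tau\Upsilon.$$

Since $\tau\Upsilon\le\delta/100$, the last two displays imply (12). Merging the layers preserves it. ∎

*Proof of Theorem 2(b):* Use the balanced saddle point $z^*$ of Theorem 1(b) in (14). Every gap is then nonnegative. Hence $\sum_td^t$ and $\sum_t\Pi^t$ are finite, and $V(z^*,z^t)$ is bounded.

By Lemma 4, $\nu^t$ is bounded. Apart from the relative entropy of $\nu^*$ with respect to $\nu^t$, all terms of $V(z^*,z^t)$ are then bounded. Since $\nu^*>0$, the prices $\nu^t$ stay away from zero. The iterates thus lie in a compact set on which $\rho$ is smooth and all weights are bounded away from zero. It follows that $\Delta^t\to0$ and $\xi^t\to0$.

A braked group has $X_S^{t-1}-Y_S^{t-1}>3Y_S^{t-1}$, and allowances are bounded away from zero. For large $t$, each braking therefore makes $\Pi^t$ at least a fixed positive number. So braking eventually stops.

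Let $z^\infty$ be a limit point. The graph of $\partial\Theta$ is closed, so (15) gives $0\in Bz^\infty+\partial\Theta(z^\infty)$. That is, $z^\infty$ is a saddle point. The derivations of (16) and (17) did not use balance. With $z^*=z^\infty$, they show that $\mathcal V^t+d^t/48$ is nonincreasing once braking has stopped. This sequence tends to zero along a subsequence, and hence tends to zero. Therefore $V(z^\infty,z^t)\to0$, and $z^t\to z^\infty$ by Lemma 4. Theorem 1(b) completes the proof. ∎

### F. A Lower Bound on the Number of Iterations

The standard parity argument for matchings on a path shows that the dependence on $\epsilon$ is optimal up to logarithmic factors under local communication.

*Theorem 3:* For small $\epsilon$ there are line networks with $H=2$, $\delta=\epsilon$ and $\Lambda=O(\log(1/\epsilon))$ with the following property. If each utility is initially known only at its source, any deterministic algorithm that moves information $O(1)$ hops per iteration needs $\Omega(1/\epsilon)$ iterations to guarantee (12).

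*Proof:* Let $\epsilon<1/8$ and $k=\lfloor1/(4\epsilon)\rfloor$. Take nodes $1,\dots,2k+4$ and links $(j,j+1)$. Noise, budgets and link gains equal one, and all other gains are zero. A link costs $0$ if $F\le1$ and $\infty$ otherwise, so we may take $D^0=0$. For $1\le m\le2k+2$, session $m$ has unit demand and uses the two links from $m$ to $m+2$. Finite cost requires $r_m+r_{m+1}\le1$.

All utilities are $U(r)=r$, except that session $2k+2$ has zero utility in the first instance and session $1$ has zero utility in the second. Both optima equal $k+1$. Pairing adjacent sessions shows that $J\le k+r_m$ for every odd $m$ in the first instance and every even $m$ in the second.

Until information has traveled $k$ hops, sources $k+1$ and $k+2$ choose the same rates in both instances. One of these rates is at most $1/2$, or else the cost is infinite. In one instance, therefore, $J\le k+1/2<(1-\epsilon)(k+1)-\epsilon$. ∎

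On these networks, an iteration of CC, IP and CP uses information from only $O(1)$ hops away, so the bound applies to our algorithm's communication model.

## V. Conclusion

For link costs convex in flow and log-SINR, powers, coding subgraphs and session rates can be optimized jointly, in the sense of (12), in $\tilde O(H/\epsilon)$ distributed iterations. No smoothing of the coding constraint is needed. Under (A4), the same updates with zero margin converge to an exact optimum. We have not optimized the constants or the exponent of $\Lambda$. It remains open whether the factor $H$ can be reduced and whether a comparable bound holds under arbitrary update orders.
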